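# Plane Waves as Inducing Patches for Convolutional Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many inducing patches a convolutional Gaussian process needs as the patch size $E$ grows. Our model has binary white-noise images whose side is a bounded multiple of the patch side, an RBF patch kernel with squared lengthscale proportional to $E$, and uniform or smooth patch weights. To capture interactions of up to $d\ge2$ pixels to a fixed accuracy, we construct $O(E^{d-1})$ patches, each a sum of at most $d$ sinusoids. No linear inducing variables improve on this order. Patches selected by any rule from up to $\exp(o(\sqrt E))$ training images must number at least of order $E^d$. With a fixed positive jitter, waves are also necessary: in every design of optimal order, a constant fraction of the patches correlate with plane waves. Finally, we study the same inter-domain method for general finite groups of orthogonal invariances, without jitter and in a long-lengthscale limit where quadratic terms matter. There, its worst-case exponent is exactly half the exponent of matrix multiplication.

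## 1 Introduction

The convolutional Gaussian process (GP) of van der Wilk, Rasmussen and Hensman [1] adds up the responses of one random function to the $P$ patches of an image. It is practical because its inducing inputs are patches, which makes each cross-covariance $P$ times cheaper than with inducing images. Whether this saves anything overall depends on how many patches are needed, and so on where they are placed. For ordinary inducing points, a good subset of the training inputs is close to the best possible choice [3, 4]. It is natural to expect the same of training patches.

We show that this expectation fails by an unbounded factor, and construct patches that do better. In a white-noise image model with large patches, sums of a few sinusoids match the best linear inducing variables up to a constant factor in number. Every subset of the training patches loses a factor of order $P$, which is the whole saving per cross-covariance. When the inducing variables carry a fixed jitter, we also prove a converse: a design of optimal order must contain wave-like patches, at a constant fraction of all frequencies. The training images contain no such patches, so it is the pooling that calls for them.

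The underlying reason is that inducing inputs decompose the pooled moments of an image into rank-one terms, as a fast algorithm for computing those moments would. For translations, the Fourier transform supplies the decomposition. For the general invariances proposed in the appendix of [1], we show in a long-lengthscale limit that fast matrix multiplication takes its place.

## 2 Background

### 2.1 Convolutional kernels and inducing patches

Images have $D=W^2$ pixels and patches have $E=h^2$ pixels. There are $P=(W-h+1)^2$ patch positions, with no wrapping at the boundary. The weighted convolutional GP is

$$f(x)=\sum_p w_p\,g(x^{[p]}),\qquad g\sim\mathcal{GP}(0,k_g),\qquad k_g(z,z')=e^{-|z-z'|^2/2\ell^2}.$$

Equal weights give the translation invariant kernel. Inducing patches $z_1,\dots,z_M\in\mathbb R^E$ define $u_m=g(z_m)+\sqrt\delta\,\epsilon_m$, where the $\epsilon_m$ are independent standard normals. Thus $\delta\ge0$ is the jitter on the diagonal of $K_{uu}$. By *linear inducing variables* we mean any centred variables that are jointly Gaussian with $g$. These include inducing images and eigenfunction features.

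### 2.2 The variational approximation

We consider regression on $N$ independent inputs, with Gaussian noise of fixed variance $\sigma^2>0$. Write $K=K_{ff}$ and $Q=K_{fu}K_{uu}^{-1}K_{uf}$, with a pseudo-inverse if needed. At the optimal $q(u)$ [2], the gap between the log marginal likelihood and the ELBO is the KL divergence to the posterior:

$$2\,\mathrm{KL}=\frac{\operatorname{tr}(K-Q)}{\sigma^2}-\log\frac{\det(K+\sigma^2I)}{\det(Q+\sigma^2I)}+y^\top\!\left[(Q+\sigma^2I)^{-1}-(K+\sigma^2I)^{-1}\right]y. \tag{1}$$

We measure a design by its *residual* on a fresh image,

$$R=\mathbb E_x\operatorname{Var}\big(f(x)\mid u\big).$$

For any likelihood and any $q(u)$, the average variance of the approximate posterior is at least $R$. In the setting of section 3, with enough data, $R$ also controls the KL divergence per observation (Claim 3).

### 2.3 Earlier analyses

Burt et al. [3] bound (1) for inducing points selected from the data, and give spectral lower bounds. Guruswami and Sinop [4] show that $O(M/\varepsilon)$ selected columns come within a factor $1+\varepsilon$ of the best rank-$M$ error. These selection guarantees apply to inducing images, but give no such comparison for patches. Xun [8] uses tensor rank to bound the number of inducing sites for a two-output product kernel.

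The closest results concern kernel regression on hypercube images. Misiakiewicz and Mei [6] diagonalise periodic convolutional kernels, and show that global pooling lowers the sample size for degree $d$ to order $E^{d-1}$. Our Theorem 1(a) is a version of that spectral count. Mei et al. [5] show that slightly more than $E^{d-1}$ *random* full-size filters can fit an invariant polynomial of degree $d$. Our results show that this economy of random filters does not carry over to variational inference, which must also explain the variance.

Our construction uses the classical fact that translation invariant moments are supported on frequencies summing to zero [9]. Marchetti et al. [7] derive Fourier weights from exact invariance of a network. In our model the pooling is built in for every choice of patches, and waves are forced by the size of the inducing set.

Section 3.4 draws on the flat limit of kernel matrices [10], the low rank of invariant polynomial kernels [11], and known connections of matrix multiplication with sums of powers [12] and group representations [13].

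## 3 Plane waves as inducing patches

**Setting.** In sections 3.1–3.3, we let $E\to\infty$ under the following assumptions.

- Pixels are independent and uniform on $\{-1,1\}$.
- $2h\le W\le\rho h$ for a fixed $\rho$, so that $E\le P\le D\le\rho^2E$.
- $\ell^2=E/\gamma$ for a fixed $\gamma>0$, so typical patches are a constant number of lengthscales apart.
- The weights satisfy $\sum_pw_p^2=1$.

We fix $\delta\ge 0$ and an order $d\ge2$. Constants may depend on all fixed parameters, but not on $E$.

Interactions of exactly $j\ge1$ pixels carry prior variance $a_j+o(1)$, and we write $A_d$ for the tail of these variances:

$$a_j=e^{-\gamma}\gamma^j/j!,\qquad A_d=\sum_{j\ge d}a_j .$$

Capturing order $d$ means lowering $R$ from $A_d$ towards $A_{d+1}$.

We identify pixel locations and frequencies with $\Gamma=(\mathbb Z/W\mathbb Z)^2$, and extend patches and weights by zero. The weights are *smooth* if, for each $\varepsilon>0$, a number of Fourier coefficients that is independent of $E$ holds all but $\varepsilon$ of their energy.

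Equal weights are smooth. Along each axis, their energy at a frequency $0<|\xi|\le W/2$ is at most $1/(2\xi^2)$. Hence $(2n+1)^2$ frequencies miss at most $2/n$ of it.

### 3.1 A design of optimal order

**Construction.** Choose a set $\Xi$ of frequencies that holds most of the energy of the weights. Call a list of at most $d$ sines and cosines *resonant* if their frequencies, with suitable signs, add up to an element of $\Xi$. For each resonant list, use the sums of all its sublists as inducing patches, at low contrast and cropped to $h\times h$. Each patch is repeated a bounded number of times to average out the jitter, and some blank patches are added. Appendix B gives the details.

**Theorem 1.**

*(a) For any weights, any $M$ linear inducing variables have $R\ge A_d-CM/E^{d-1}-o(1)$.*

*(b) For smooth weights and any $\varepsilon>0$, there are at most $C_\varepsilon E^{d-1}$ inducing patches with $R\le A_{d+1}+\varepsilon$ for all large $E$. Each is a sum of at most $d$ sinusoids, and they do not depend on the data.*

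### 3.2 Can the patches be taken from the data?

**Theorem 2.** *Let the weights be arbitrary.*

*(a) If $\log N=o(\sqrt E)$, then with probability tending to one, every collection of $M$ training patches has $R\ge A_d-CM/E^{d}-o(1)$.*

*(b) Taking the first patch from each of $M\le N$ training images gives $\mathbb E R\le A_{d+1}+CE^d/M+o(1)$. This part also holds for $d=1$.*

Part (a) holds for all collections at once. It therefore covers leverage scores, determinantal sampling, greedy selection and rules that use the labels. Table 1 combines the two theorems.

| Inducing variables | Number needed for order $d$ | Best $R$ for $E^{d-1}\ll M\ll E^d$ |
|---|---|---|
| Any linear variables | $\Theta(E^{d-1})$ | $A_{d+1}+o(1)$ |
| Sums of sinusoids | $\Theta(E^{d-1})$ | $A_{d+1}+o(1)$ |
| Training patches | $\Theta(E^{d})$ | $A_d+o(1)$ |

Table 1: Results for smooth weights, with $\log E\ll\log N\ll\sqrt E$. For $\gamma=1$ and $d=2$, the two limits are $A_3\approx0.080$ and $A_2\approx0.264$.

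**Computational cost.** At order $d$, a row of $K_{fu}$ takes $O(E^d)$ evaluations of $k_g$ with our design. Computed directly, it takes at least order $E^{d+1}$ with either training patches or inducing images. The design therefore realises the full factor $P$ sought in [1]. Compared with training patches, it also lowers the $NM^2$ cost of the linear algebra by a factor of order $E^2$.

### 3.3 What does the ELBO learn?

Let $\hat z(\xi)=\sum_i z_ie^{-2\pi\mathrm i\,\xi\cdot i/W}$. The squared correlation of a patch with a complex plane wave is

$$s_z(\xi)=\frac{|\hat z(\xi)|^2}{E|z|^2}\in[0,1],$$

with $s_0=0$. Parseval's identity gives $\sum_\xi s_z(\xi)\le\rho^2$. We say that $z$ has a *$c$-peak* at $\xi$ if $s_z(\xi)\ge c$. On the event of Theorem 2(a), every training patch has $\max_\xi s_z(\xi)=O(E^{-1/2})$.

**Theorem 3.** *Fix $\delta,\eta,\mu>0$, and let the weights be arbitrary. There is $c>0$ such that the following holds for large $E$. If $M\le\mu E^{d-1}$ patches achieve $R\le A_d-\eta$, then at least $cE^{d-1}$ of them have a $c$-peak, and $c$-peaks occur at no fewer than $cD$ different frequencies.*

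The ELBO also rewards fitting the mean, which could pull the patches elsewhere. Under a condition on the lengthscale, which holds for every $d\ge2$ when $\gamma\le3/2$, the waves remain.

**Corollary 4.** *Suppose that $\delta>0$, the weights are smooth, $d+1\ge2\gamma$, and $\log N/\log E\to\infty$. Draw $y$ from the model and keep the hyperparameters at their true values. Given $\varepsilon>0$, fix a large enough $\mu$. Let $\hat Z$ be any $\lfloor\mu E^{d-1}\rfloor$ patches whose ELBO is within $o(N)$ of the supremum over designs of that size.*

*For large $E$, with probability at least $1-\varepsilon$, $\hat Z$ satisfies the conclusion of Theorem 3. If also $\log N=o(\sqrt E)$ and $M'=o(E^d)$, then with the same probability its ELBO exceeds that of every collection of $M'$ training patches by $\Omega(N)$.*

### 3.4 General invariances

The appendix of [1] extends the method to invariant functions, by placing the inducing inputs in a base function. Let $G$ be a finite group of orthogonal maps of $\mathbb R^D$, and let

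$$f(x)=|G|^{-1}\sum_{\pi\in G}g(\pi x),$$

where $g$ now has the RBF kernel on $\mathbb R^D$.

Here we use a different limit. We fix $G$ and $D$, draw inputs uniformly from $[-1,1]^D$, draw $y$ from the model, and set $\delta=0$. We let $N\to\infty$ with $\ell=N^{1/4}$, the scale at which the quadratic terms of $f$ are just visible in the data.

Let $M(G)$ be the least number of inducing inputs in $g$ for which $\mathrm{KL}\to0$ in probability. They may be placed anywhere, using all the data. Let $I(G)$ be the dimension of the invariant polynomials of degree at most two, and let $\omega$ be the exponent of matrix multiplication over $\mathbb C$.

**Theorem 5.** *In this limit:*

*(a) $I(G)$ ordinary inducing points in $f$ give $\mathrm{KL}\to0$.*

*(b) For every $\theta>\omega$, there is $C_\theta$ such that $M(G)\le C_\theta\,(I(G)+D)^{\theta/2}$ for all $G$ and $D$.*

*(c) If $G_n$ permutes the rows of $n\times n$ images, with $n\ge2$, then $I(G_n)=(n+1)^2$ and $M(G_n)\ge\lfloor n/2\rfloor^\omega$. Hence $M(G_n)=n^{\omega+o(1)}$.*

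So $(I(G)+D)^{1+o(1)}$ inter-domain inputs suffice for all groups if and only if $\omega=2$. A recent preprint [16] reports $\omega\le9/4$, which would cap the exponent at $9/8$. Our proofs do not use it.

## 4 Conclusion

For white-noise images with large patches and smooth weights, the inducing patches of [1] cannot be improved in order of magnitude. Attaining that order requires patches from outside the training set and, with fixed jitter, wave-like ones. For general invariances at second order, finding the worst-case exponent of the method is equivalent to finding $\omega$.

The results are asymptotic and the constants are large. They give no numerical guarantee for $5\times5$ patches or natural images, and we do not show that gradient ascent finds the optimum. They do suggest testing sinusoids as an initialisation.

## A Tensor features

For a Euclidean space $V$, let $\mathcal F(V)=\bigoplus_{j\ge0}\mathrm{Sym}^jV$, with the inner product inherited from the tensor powers. Put $\mathsf e(v)=\bigoplus_jv^{\otimes j}/\sqrt{j!}$. Feature maps for $k_g$ and $k_f$ are

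$$\phi(z)=e^{-|z|^2/2\ell^2}\,\mathsf e(z/\ell),\qquad F(x)=\sum_pw_p\phi(x^{[p]}).$$

Note that $\|\phi(z)\|=1$ and $\|F(x)\|^2\le P$.

Gaussian conditioning is an orthogonal projection. For any $M$ linear inducing variables, there is therefore an operator $B$ with

$$\operatorname{Var}(f(x)\mid u)=\langle F(x),(I-B)F(x)\rangle,\qquad 0\preceq B\preceq I,\qquad\operatorname{rank}B\le M. \tag{2}$$

For patches,

$$\operatorname{Var}(f(x)\mid u)=\min_{c\in\mathbb R^M}\Big\|F(x)-\sum_mc_m\phi(z_m)\Big\|^2+\delta|c|^2, \tag{3}$$

and $B=\sum_{m,m'}[K_{uu}^{-1}]_{mm'}\phi(z_m)\phi(z_{m'})^\top$. In particular,

$$K_{uu}\succeq\kappa I\quad\Longrightarrow\quad B\preceq\kappa^{-1}\sum_m\phi(z_m)\phi(z_m)^\top. \tag{4}$$

Let $\Omega=\{0,\dots,h-1\}^2$. For every $p\in\Gamma$, let $U_px=(x_{p+i})_{i\in\Omega}$. For any $v\in\mathbb R^\Gamma$, define

$$T_j[v](x)=E^{-j/2}\sum_{p\in\Gamma}v_p\,(U_px)^{\otimes j}.$$

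Binary patches have $|z|^2/\ell^2=\gamma$, so $F=\bigoplus_j\sqrt{a_j}\,T_j[w]$. We write $\chi_S(x)=\prod_{i\in S}x_i$.

**Claim 1.** *Let $S$ be the set of pixels that occur an odd number of times in an index $(i_1,\dots,i_j)\in\Omega^j$. If $S\ne\emptyset$, this entry of $T_j[v]$ has mean zero and variance $E^{-j}|v|^2$. Otherwise it is the constant $E^{-j/2}\sum_pv_p$. Consequently,*

$$\mathbb E\|T_j[v]\|^2\le|v|^2+m_j\Big(\sum_pv_p\Big)^2,$$

*where $m_j\le1$, and $m_j\le3/E^2$ for $j\ge3$.*

*Proof.* The entry is $E^{-j/2}\sum_pv_p\chi_{p+S}(x)$. A coset of a nontrivial subgroup of $\mathbb Z/W\mathbb Z$ does not fit in $\{0,\dots,h-1\}$, since $W\ge2h$. A nonempty $S$ therefore has distinct translates, whose characters are orthonormal and centred. The fraction $m_j$ of indices with $S=\emptyset$ is the $j$th moment of an average of $E$ independent signs. It vanishes for odd $j$, and is at most $m_4\le3/E^2$ for even $j\ge4$. ∎

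## B The sinusoidal design

This section proves Theorem 1(b).

**Truncating the weights.** Choose a set $\Xi=-\Xi$ of $b$ frequencies, containing $0$, such that the projection $w'$ of $w$ onto them has $|w-w'|^2\le\varepsilon/2$. By smoothness, $b$ is bounded. Since $0\in\Xi$, we have $\sum_p(w_p-w'_p)=0$. Claim 1 then gives

$$\mathbb E\Big\|F-\bigoplus_{j\le d}\sqrt{a_j}\,T_j[w']\Big\|^2\le\frac\varepsilon2+A_{d+1}+\frac{3\rho^2}{E}. \tag{5}$$

**Lifting to the whole image.** Let $\tau_p$ be the cyclic shift, so that $U_p=U_0\tau_p$. Then $T_j[w']=U_0^{\otimes j}\tilde T_j$, where

$$\tilde T_j=E^{-j/2}\sum_pw'_p(\tau_px)^{\otimes j}.$$

For $p\ne q$, the inner product $\langle\tau_px,\tau_qx\rangle$ has mean zero, second moment at most $2D$, and modulus at most $D$. Its $j$th moment is thus at most $2D^{j-1}$ in modulus. Using $|w'|\le1$ and $(\sum_p|w'_p|)^2\le D$, we get $\mathbb E\|\tilde T_j\|^2\le3(D/E)^j\le3\rho^{2j}$ for $j\ge1$.

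**Resonance.** Let $\psi_1,\dots,\psi_D$ be the real orthonormal Fourier basis of $\mathbb R^\Gamma$. It induces an orthonormal basis $(\mathsf b_\nu)_{\nu\in\mathbb N_0^D}$ of $\mathcal F(\mathbb R^\Gamma)$, in which

$$\mathsf e\Big(\sum_av_a\psi_a\Big)=\sum_\nu\frac{v^\nu}{\sqrt{\nu!}}\,\mathsf b_\nu .$$

In the complex Fourier basis, the coefficient of $\tilde T_j$ at $(\xi_1,\dots,\xi_j)$ contains the factor $\sum_pw'_pe^{2\pi\mathrm i\,p\cdot(\xi_1+\dots+\xi_j)/W}$. This vanishes unless $\xi_1+\dots+\xi_j\in\Xi$.

Call a multi-index $\alpha$ with $1\le|\alpha|\le d$ resonant if the list containing $\alpha_a$ copies of each $\psi_a$ is resonant. Then

$$\bigoplus_{1\le j\le d}\sqrt{a_j}\,\tilde T_j=\sum_{\alpha\text{ resonant}}c_\alpha(x)\,\mathsf b_\alpha,\qquad\mathbb E\sum_\alpha c_\alpha^2\le3\rho^{2d}. \tag{6}$$

Once we choose $j-1$ basis functions, their signs and an element of $\Xi$, there are at most two choices for the last function. So at most $\sum_{j\le d}2^jbD^{j-1}\le2^{d+1}bD^{d-1}$ multi-indices are resonant.

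**Finite differences.** For a contrast $0<t\le1$, define

$$Y_\alpha=\frac{t^{-|\alpha|}}{\sqrt{\alpha!}}\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta\,\mathsf e\Big(t\sum_a\beta_a\psi_a\Big).$$

Let $\mathrm{sur}(n,m)$ count the surjections from an $n$-set onto an $m$-set. By inclusion–exclusion, the coefficient of $\mathsf b_\nu$ in $Y_\alpha$ is

$$t^{|\nu|-|\alpha|}(\alpha!\,\nu!)^{-1/2}\prod_a\mathrm{sur}(\nu_a,\alpha_a).$$

Hence $Y_\alpha=\mathsf b_\alpha+r_\alpha$, where $r_\alpha$ involves only indices $\nu$ with $|\nu|>|\alpha|$ and with the same support as $\alpha$. Since $\mathrm{sur}(n,m)\le m^n$, we have $\|r_\alpha\|^2\le t^2e^{d^2}$.

Remainders with different supports are orthogonal, and at most $2^d$ of our multi-indices share a support. Therefore

$$\mathbb E\Big\|\sum_\alpha c_\alpha r_\alpha\Big\|^2\le2^de^{d^2}t^2\cdot3\rho^{2d}. \tag{7}$$

This orthogonality is what allows $t$ to be independent of $E$.

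**The patches.** The contraction $\bigoplus_jU_0^{\otimes j}$ sends $\mathsf e(v)$ to $e^{|U_0v|^2/2}\phi(\ell U_0v)$. For each resonant $\alpha$ and each $\beta\le\alpha$, include $J$ separate copies of

$$z_{\alpha,\beta}=\ell t\,U_0\sum_a\beta_a\psi_a .$$

The image of $\sum_\alpha c_\alpha Y_\alpha$ is a linear combination of their features. Split each coefficient equally among its $J$ copies. Since $|t\sum_a\beta_a\psi_a|\le d$, the squared coefficients sum to at most $J^{-1}t^{-2d}4^de^{d^2}\sum_\alpha c_\alpha^2$.

The term of degree zero is $\sqrt{a_0}\,(\sum_pw_p)\,\phi(0)$. We represent it exactly with $JP$ blank patches, whose squared coefficients sum to at most $1/J$.

Substituting these coefficients in (3), and using (5)–(7), gives

$$R\le\Big(\sqrt{A_{d+1}+\varepsilon/2+3\rho^2/E}+Ct\Big)^2+\frac{C\delta}{Jt^{2d}}.$$

Choose $t$ small and then $J$ large, both independently of $E$. Then $R\le A_{d+1}+\varepsilon$ for large $E$, with

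$$M\le J\big(2^{2d+1}bD^{d-1}+P\big)=O(E^{d-1}).\qquad∎$$

## C Lower bounds

### C.1 One inequality for all designs

**Claim 2.** *Every operator $B$ as in (2) satisfies*

$$R\ge A_d-o(1)-\rho^2\gamma^dME^{1-d}. \tag{8}$$

*For patches with $K_{uu}\succeq\kappa I$, and any set of frequencies $\Theta=-\Theta$,*

$$R\ge A_d-o(1)-\frac{\rho^2\gamma^{d+1}M}{E^d}-\frac{d\gamma^d|\Theta|}{D}-\frac{\gamma^d}{\kappa E^{d-1}}\sum_m\sum_{\xi\notin\Theta}s_{z_m}(\xi)^2. \tag{9}$$

*The $o(1)$ terms depend only on $\gamma$ and $E$.*

*Proof.* For $j\ge1$, let $T_j^\circ$ be $T_j[w]$ with all entries that have a repeated index set to zero. Let $F^\circ=\bigoplus_{j\ge1}\sqrt{a_j}\,T_j^\circ$. At most a fraction $j(j-1)/2E$ of the indices have a repeat, and $\sum_ja_jj(j-1)=\gamma^2$. Claim 1 therefore gives

$$\mathbb E\|F-\mathbb EF-F^\circ\|^2\le\gamma^2/2E,\qquad\mathbb E\|F^\circ\|^2\le1 .$$

Centring $F$ can only lower the expectation of (2), and $\|(I-B)^{1/2}\|\le1$. Thus $R\ge\mathbb E\langle F^\circ,(I-B)F^\circ\rangle-o(1)$.

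The entries of $T_j^\circ$ involve only characters of degree exactly $j$. So the covariance of $F^\circ$ is block diagonal, with blocks $\Sigma_j$ of trace at least $a_j(1-j(j-1)/2E)$. Dropping the blocks below $d$ gives

$$R\ge A_d-o(1)-\sum_{j\ge d}\operatorname{tr}(B\Sigma_j). \tag{10}$$

Put $L_j=\sum_pw_pU_p^{\otimes j}$. Then $T_j^\circ=E^{-j/2}L_j(x^{\otimes j})^\circ$. For any tensor $X$, orthonormality of characters and Cauchy–Schwarz give $\mathbb E\langle(x^{\otimes j})^\circ,X\rangle^2\le j!\,\|X\|^2$. Hence

$$\Sigma_j\preceq(\gamma/E)^jL_jL_j^\top,\qquad\|L_j\|^2\le\Big(\sum_p|w_p|\Big)^2\le\rho^2E .$$

For $E\ge\gamma$, the operator $\bigoplus_{j\ge d}\Sigma_j$ has norm at most $\rho^2\gamma^dE^{1-d}$. Since $\operatorname{tr}B\le M$, this proves (8). In the same way, the terms $j>d$ in (10) sum to at most $\rho^2\gamma^{d+1}ME^{-d}$.

It remains to treat $j=d$ for patches. Let $\Pi$ project $\mathbb R^\Gamma$ onto the frequencies outside $\Theta$, and split

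$$L_dL_d^\top=L_d(I-\Pi^{\otimes d})L_d^\top+L_d\Pi^{\otimes d}L_d^\top .$$

For the first part we use $B\preceq I$, and bound its trace by the trace on the full tensor power. A product of normalised complex exponentials with frequencies $\xi_1,\dots,\xi_d$ has an image under $L_d$ of squared norm $|\hat w(\xi_1+\dots+\xi_d)|^2(E/D)^d$. We have $\sum_\xi|\hat w(\xi)|^2=D$ and $d\ge2$. Summing over the tuples with some $\xi_i\in\Theta$ thus gives at most $d|\Theta|E^d/D$.

For the second part we use (4). The degree-$d$ component of $\phi(z)$ is $(z/|z|)^{\otimes d}$ times a number in $[0,1]$, and it vanishes for $z=0$. Put $v=\Pi U_0^\top z/|z|$ and $r(q)=\langle v,\tau_qv\rangle$, so that $|r|\le1$. Since $\Pi$ commutes with shifts and $|\sum_pw_pw_{p-q}|\le1$,

$$\big\|\Pi^{\otimes d}L_d^\top(z/|z|)^{\otimes d}\big\|^2=\sum_{p,p'}w_pw_{p'}\,r(p-p')^d\le\sum_qr(q)^2=\frac{E^2}{D}\sum_{\xi\notin\Theta}s_z(\xi)^2 .$$

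The last step is Parseval's identity. Multiplying both parts by $(\gamma/E)^d$, and using $E^2/D\le E$, gives (9). ∎

Inequality (8) is Theorem 1(a).

### C.2 Peaks are necessary

*Proof of Theorem 3.* We may take $\kappa=\delta$. Choose $c_0>0$ with $\gamma^d\rho^2\mu c_0/\delta\le\eta/2$. We use the bound $\sum_{\xi\notin\Theta}s_z(\xi)^2\le\rho^2\max_{\xi\notin\Theta}s_z(\xi)$.

Suppose that $n$ patches have a $c_0$-peak. With $\Theta=\emptyset$, (9) gives

$$\eta/2-o(1)\le\gamma^d\rho^2n/(\delta E^{d-1}).$$

Next, let $\Theta$ be the set of frequencies at which some patch has a $c_0$-peak. It is symmetric because patches are real. Now (9) gives

$$\eta/2-o(1)\le d\gamma^d|\Theta|/D .$$

Both conclusions follow for a small enough $c\le c_0$. ∎

### C.3 Training patches

*Proof of Theorem 2(a).* Removing the jitter can only lower $R$, and repeated patches are then redundant. We may therefore assume that $\delta=0$ and that the patches come from distinct pairs of image and position. We may also assume $M\le E^d$, as the bound is otherwise trivial for $C\ge1$.

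We first show that all training patches have flat spectra. Talagrand's inequality [14] states that a convex $\lambda$-Lipschitz function of independent uniform signs exceeds its median by more than $t$ with probability at most $4e^{-t^2/16\lambda^2}$. We apply it to the norm

$$n(z)=\Big(D^{-1}\sum_\xi|\hat z(\xi)|^4\Big)^{1/4}.$$

Since $n(z)^4\le|z|^2\max_\xi|\hat z(\xi)|^2\le E|z|^4$, we can take $\lambda=E^{1/4}$. For a random patch, $\mathbb E\,n(z)^4\le3E^2$, so the median is at most $2\sqrt E$. Outside an event of probability $4NPe^{-\sqrt E/16}=o(1)$, every training patch thus has $n(z)\le3\sqrt E$. This gives

$$\sum_\xi s_z(\xi)^2=Dn(z)^4/E^4\le81\rho^2/E. \tag{11}$$

We next bound $K_{uu}$ from below. The inner product of two different training patches is a sum of $E$ independent signs. This holds even within one image, because the pixel pairs $\{p+i,p'+i\}$ are the edges of a forest. By Hoeffding's inequality, all these inner products are at most $E^{3/4}$ in modulus, outside an event of probability $2(NP)^2e^{-\sqrt E/2}=o(1)$.

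Take $j=4d+1$. The Gram matrix of the vectors $(z_m/\sqrt E)^{\otimes j}$ has unit diagonal, and its absolute off-diagonal row sums are at most $E^{d-j/4}\le1/2$ for large $E$. The other degrees contribute positive semidefinite matrices, so $K_{uu}\succeq(a_j/2)I$. Substituting this and (11) in (9), with $\Theta=\emptyset$, proves the result. ∎

*Proof of Theorem 2(b).* On binary patches,

$$k_g(z,z')=\prod_i(1-q+qz_iz'_i),\qquad q=(1-e^{-2\gamma/E})/2.$$

So $g=\sum_{S\subseteq\Omega}g_S\chi_S$ with uncorrelated coefficients. Those with $|S|>d$ have total variance $\Pr(\mathrm{Bin}(E,q)>d)=A_{d+1}+o(1)$.

Estimate $g_S$ by $M^{-1}\sum_m\chi_S(z_m)u_m$ if $|S|\le d$, and by zero otherwise. The $z_m$ are independent and uniform, so estimates of the first kind are unbiased given $g$. Their errors have covariance

$$M^{-1}\big((1+\delta)1_{S=S'}-\mathbb E\,g_Sg_{S'}\big).$$

All the errors are therefore uncorrelated, after averaging over the $z_m$.

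In $f(x)$, the coefficient $g_S$ multiplies $\sum_pw_p\chi_S(x^{[p]})$. This has mean square $1$ if $S\neq\emptyset$, and at most $P$ otherwise. Thus

$$\mathbb ER\le A_{d+1}+o(1)+(1+\delta)(E^d+P)/M.\qquad∎$$

## D From the residual to the ELBO

Write $\mathcal G=2\sigma^2\mathrm{KL}/N$ for the normalised gap. Let $\Sigma=\mathbb E\,F(x)F(x)^\top$, and let $\hat\Sigma$ be its empirical version.

**Claim 3.** *Let $\log N/\log E\to\infty$. There is a random variable $\zeta\ge0$, depending only on the inputs, with $\mathbb E\zeta\to0$, such that*

$$|\operatorname{tr}(K-Q)/N-R|\le\zeta\qquad\text{and}\qquad\mathcal G\ge R-\zeta$$

*for all $y$ and all designs with $M\le E^{d+1}$. If $y$ is drawn from the model and the design does not use $y$, then $\mathbb E_y\,\mathcal G\le2R+2\zeta$.*

*Proof.* We have $\operatorname{tr}(K-Q)/N=\operatorname{tr}((I-B)\hat\Sigma)$ and $\|B\|_{\mathrm{HS}}\le\sqrt M$. So the first quantity is at most

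$$|\operatorname{tr}(\hat\Sigma-\Sigma)|+E^{(d+1)/2}\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}.$$

Since $\|F\|^2\le P$, this has expectation at most $(1+E^{(d+1)/2})P/\sqrt N\to0$.

In (1), the quadratic term is nonnegative, and the logarithm is at most $\log\det(I+K/\sigma^2)$. Fix $j\ge2$. Features of degree at most $j$ contribute a matrix of rank at most $(E+1)^j$ to $K$. Bounding the remaining contribution by its trace, and using Claim 1,

$$\frac{\mathbb E\log\det(I+K/\sigma^2)}N\le\frac{(E+1)^j\log(1+NP/\sigma^2)}{N}+\frac{A_{j+1}+3\rho^2/E}{\sigma^2}.$$

Letting $E\to\infty$ and then $j\to\infty$ shows that the left side tends to zero. This proves the lower bound on $\mathcal G$.

For the last statement we follow [3]. Under the model, the quadratic term in (1) is a weighted sum of independent $\chi^2_1$ variables. The weights are the eigenvalues of $(Q+\sigma^2I)^{-1/2}(K-Q)(Q+\sigma^2I)^{-1/2}$. Given the inputs, it therefore has

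$$\text{mean}\le\operatorname{tr}(K-Q)/\sigma^2,\qquad\text{variance}\le2\|K-Q\|_{\mathrm{HS}}^2/\sigma^4. \tag{12}$$

The logarithm in (1) is nonnegative, so $\mathbb E_y\mathrm{KL}\le\operatorname{tr}(K-Q)/\sigma^2$. This bound holds for any kernel. ∎

*Proof of Corollary 4.* Since $A_{d+1}=\sum_{j\ge d}a_j\gamma/(j+1)<A_d/2$, the number $\Delta=A_d-2A_{d+1}$ is positive. Fix $0<\varepsilon'\le\Delta/8$. Take the design of Theorem 1(b) with $R\le A_{d+1}+\varepsilon'$, and pad it to $\lfloor\mu E^{d-1}\rfloor$ patches. We first bound its gap with high probability.

Let $H=(I-B)^{1/2}\Sigma(I-B)^{1/2}$, which has trace $R\le2$. For a unit vector $v$, the operator $B+(I-B)^{1/2}vv^\top(I-B)^{1/2}$ lies between $0$ and $I$ and has rank at most $M+1$. Its residual is $R-\langle v,Hv\rangle$. Applying (8) at order $d+1$ gives $\|H\|\le\varepsilon'+o(1)$, and so $\|H\|_{\mathrm{HS}}^2\le2\varepsilon'+o(1)$.

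The nonzero eigenvalues of $(K-Q)/N$ are those of $(I-B)^{1/2}\hat\Sigma(I-B)^{1/2}$. Hence $\|K-Q\|_{\mathrm{HS}}/N\le\|H\|_{\mathrm{HS}}+o_{\mathbb P}(1)$. By (12) and Chebyshev's inequality, with probability at least $1-64\varepsilon'/\Delta^2-o(1)$,

$$\mathcal G\le2R+\Delta/4+o(1)\le A_d-\Delta/2+o(1).$$

The same bound then holds for $\hat Z$. Claim 3 gives $R(\hat Z)\le A_d-\Delta/4$, outside a further event of probability $o(1)$, so Theorem 3 applies. For collections of $M'$ training patches, Theorem 2(a) and Claim 3 give $\mathcal G\ge A_d-o_{\mathbb P}(1)$ uniformly. Taking $\varepsilon'$ small enough completes the proof. ∎

## E General invariances and matrix multiplication

We use two standard facts [15, chapters 15 and 20]. For $\theta>\omega\ge2$, the tensor of $m\times m$ matrix multiplication has rank at most $C_\theta m^\theta$. If that tensor is a limit of tensors of rank at most $M$, then $M\ge m^\omega$ (Bini's theorem).

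Let $\Pi_G$ be the orthogonal projection onto invariant tensors, and let $V$ be the space of invariant symmetric $D\times D$ matrices. The feature map of $f$ is now

$$F(x)=e^{-|x|^2/2\ell^2}\bigoplus_j\frac{\Pi_Gx^{\otimes j}}{\ell^j\sqrt{j!}}.$$

If a fixed design approximates $F(x)$ to within $O(\ell^{-3})$, uniformly on the cube, then (12) gives $\mathbb E\,\mathrm{KL}=O(N\ell^{-6})\to0$.

### E.1 Inducing inputs as rank decompositions

**Claim 4.** *If $V\subseteq\operatorname{span}\{z_1z_1^\top,\dots,z_rz_r^\top\}$, then $M(G)\le2r+1$. Conversely, there is a sequence of spaces, each spanned by $M(G)$ matrices of the form $zz^\top$, whose distance from every fixed element of $V$ tends to zero.*

*Proof.* For the first part, use the inputs $0,\pm z_1,\dots,\pm z_r$. The span of their features contains $\mathsf e(0)$ and

$$\mathsf e(z_i/\ell)-\mathsf e(-z_i/\ell)=2z_i/\ell+O(\ell^{-3}),$$

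$$\mathsf e(z_i/\ell)+\mathsf e(-z_i/\ell)-2\mathsf e(0)=\sqrt2\,z_iz_i^\top/\ell^2+O(\ell^{-4}).$$

The $z_i$ span $\mathbb R^D$, because $V$ contains the identity. A bounded combination of these vectors therefore matches $F(x)$ through degree two, with error $O(\ell^{-3})$.

For the converse, let $\lambda_i$ be the eigenvalues of $(K-Q)/\sigma^2$. The logarithm in (1) is at most $\sum_i\log(1+\lambda_i)$. So, for every $y$,

$$2\,\mathrm{KL}\ge\sum_i\big(\lambda_i-\log(1+\lambda_i)\big).$$

Thus $\mathrm{KL}\to0$ forces $\|K-Q\|\to0$ in probability.

For $c\in\mathbb R^N$, the number $c^\top(K-Q)c$ is the squared distance from $\sum_nc_nF(x_n)$ to the span of the $\phi(z_m)$. Keeping only the degree-two component $F_2$,

$$\operatorname{dist}^2\Big(\sum_nc_nF_2(x_n),\ \operatorname{span}\{z_mz_m^\top\}\Big)\le|c|^2\,\|K-Q\|.$$

Since $\ell^4=N$, the law of large numbers gives, for $X\in V$,

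$$\sum_n\langle X,F_2(x_n)\rangle^2\to\tfrac12\mathbb E(x^\top Xx)^2 .$$

The limit is positive definite on the finite-dimensional space $V$, which contains every $F_2(x_n)$. With probability tending to one, every $X\in V$ can therefore be written as $\sum_nc_nF_2(x_n)$ with $|c|=O(\|X\|)$. The claim follows. ∎

### E.2 Proof of Theorem 5

**(a)** Choose $I(G)$ points whose values determine an invariant polynomial of degree at most two. The vectors $(1,\Pi_Gx,\Pi_Gx^{\otimes2})$ at these points form a basis of the invariant tensors of those degrees. A bounded combination of their features thus matches $F(x)$ through degree two, with error $O(\ell^{-3})$.

**(b)** Decompose $\mathbb C^D$ unitarily into irreducible representations, with dimensions $n_\lambda$ and multiplicities $m_\lambda$. Arrange the coordinates of $x$ into $n_\lambda\times m_\lambda$ matrices $X_\lambda$. By Schur's lemma, every invariant quadratic form is a linear combination of entries of the products $X_\lambda^*X_\lambda$.

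Let $r_\lambda$ be the rank of multiplying an $m_\lambda\times n_\lambda$ matrix by an $n_\lambda\times m_\lambda$ matrix. The entries of $X_\lambda^*X_\lambda$ lie in the span of $r_\lambda$ products of two complex-valued linear forms in the real vector $x$. Each such product is a combination of four products of real forms, and each of those is a difference of two squares. Claim 4 gives $M(G)\le16\sum_\lambda r_\lambda+1$.

Drop the subscript and cut the product into square blocks. If $n\le m$, then $r\le\lceil m/n\rceil^2C_\theta n^\theta\le4C_\theta m^\theta$. If $n>m$, then $r\le\lceil n/m\rceil C_\theta m^\theta\le2C_\theta(nm)^{\theta/2}$. As $\theta\ge2$,

$$\sum_\lambda r_\lambda\le4C_\theta\Big(\sum_\lambda m_\lambda^2+\sum_\lambda m_\lambda n_\lambda\Big)^{\theta/2}.$$

The second sum is $D$. By the character formulas, the first is the average of $(\operatorname{tr}\pi)^2$ over $G$, while $2\dim V$ is the average of $(\operatorname{tr}\pi)^2+\operatorname{tr}(\pi^2)$. So the first sum is at most $2\dim V+D\le2I(G)+D$, which proves (b).

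**(c)** A basis of the invariants consists of the constant, the $n$ column sums, their $n(n+1)/2$ products, and the $n(n+1)/2$ inner products of columns. Hence $I(G_n)=(n+1)^2$.

Let $m=\lfloor n/2\rfloor$, and consider the invariant forms $\sum_ix_{i,a}\,x_{i,m+b}$ for $a,b\le m$. Restrict their matrices to the rows indexed by $(i,a')$ and the columns indexed by $(i',m+b')$, with $i,i',a',b'\le m$. Up to a factor $1/2$, these restrictions are the slices of the $m\times m$ matrix multiplication tensor.

The same restriction of $zz^\top$ has rank at most one. By Claim 4, the tensor is therefore a limit of tensors of rank at most $M(G_n)$. Bini's theorem gives $M(G_n)\ge m^\omega$, and part (b) gives the matching upper bound. ∎
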